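# A short convergence proof for a regularized and inertial fixed point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns Maingé's regularized and inertial iteration for a sequence of $k$-demicontractive mappings on a real Hilbert space, under his demi-closedness condition relative to a nonempty closed convex set of common fixed points. We give a short, self-contained proof that the iterates converge strongly to the point of least norm in that set. The proof rests on one inequality for an energy in which no parameter of the algorithm appears. We assume that the regularization parameters tend to zero and have a divergent sum, that the inertial parameters lie in $[0,\theta]$ with $\theta<1/3$, and that the relaxation parameter lies in $(0,(1-k)/2]$. The two monotonicity hypotheses of the original theorem are not needed.

*Keywords:* Demicontractive mapping; Common fixed point; Inertial extrapolation; Regularization; Strong convergence; Lyapunov function

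## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T:\mathcal H\to\mathcal H$, and $t^+:=\max\{t,0\}$ for real $t$. Given $k\in[0,1)$, the mapping $T$ is *$k$-demicontractive* if $|Tx-q|^2\le |x-q|^2+k|x-Tx|^2$ whenever $x\in\mathcal H$ and $q\in\mathrm{Fix}(T)$. After expansion of the left-hand side, this reads

$$
\langle x-Tx,\,x-q\rangle\ge\frac{1-k}{2}\,|x-Tx|^2\qquad (x\in\mathcal H,\ q\in\mathrm{Fix}(T)). \tag{1.1}
$$

Quasi-nonexpansive mappings and strict pseudocontractions are the usual examples.

We adopt the setting of Maingé [5]. It involves a set $S\subset\mathcal H$ and mappings $\mathcal T_n:\mathcal H\to\mathcal H$ with these properties:

- **(C0)** $S$ is nonempty, closed and convex.
- **(C1)** All the $\mathcal T_n$ are $k$-demicontractive, with the same $k\in[0,1)$.
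- **(C2)** $S\subset\mathrm{Fix}(\mathcal T_n)$ for every $n$.
- **(C3)** If $n_1<n_2<\cdots$, if $\xi_j\to\xi$ weakly, and if $\xi_j-\mathcal T_{n_j}\xi_j\to0$ strongly, then $\xi\in S$.

Starting from any $x_0,x_1\in\mathcal H$, the algorithm is

$$
v_n:=(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}:=(1-w)v_n+w\,\mathcal T_nv_n\qquad(n\ge1). \tag{1.2}
$$

Let $P_S$ denote the metric projection onto $S$. The main theorem of [5], Theorem 3.4 there, states that $x_n\to P_S(0)$ strongly. It assumes (C0)–(C3) and the conditions (P1)–(P3) listed at the end of this section. It also assumes that $(\alpha_n)$ is non-increasing, that $(\theta_n)$ is non-decreasing, and that $w<(1-k)/2$.

The closest earlier arguments known to us are the following, where $p$ stands for a solution.

(i) The proof in [5] starts from an energy of the type used by Alvarez and Attouch [1], with principal part $|x_n-p|^2-\theta_{n-1}|x_{n-1}-p|^2$. A second, exponentially weighted energy gives boundedness of the iterates. Two separate convergence arguments then apply, according to whether or not the first energy is eventually monotone. A final recursion leads from the energy back to $|x_n-p|$. Five lemmas precede the theorem.

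(ii) Izuchukwu, Reich, Shehu and Taiwo [4, Section 4] treat a related anchored splitting method with a constant inertial parameter. They prove that a similar energy is eventually nonnegative and that the iterates are bounded. They then derive a second recursion, suited to a lemma of Saejung and Yotkaew [7] on real sequences, which takes the place of the two cases.

Energies of the same shape, again with monotone inertial parameters, appear in recent work on Tikhonov regularization [6]. For inertial proximal methods with general coefficients and no Tikhonov term, see [2].

We work instead with

$$
E_n:=|x_n-p|^2+\langle x_n-x_{n-1},\,x_n-p\rangle^+ +\tfrac12|x_n-x_{n-1}|^2,\qquad p:=P_S(0). \tag{1.3}
$$

This energy dominates $|x_n-p|^2$ by its definition. It contains neither $\alpha_n$ nor $\theta_n$, so their monotonicity plays no part. A single inequality shows that, for large $n$, a step which fails to lower the energy by $\varepsilon\alpha_n$ ends with energy at most $2\varepsilon$. Convergence follows by induction. We need no preliminary bound on the iterates, no distinction between monotone and non-monotone energies, and no auxiliary lemma on real sequences. Besides the existence of $P_S(0)$, we use only that bounded sequences have weakly convergent subsequences and that the norm is weakly lower semicontinuous.

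Several ingredients are borrowed. The starting inequality (2.2), the threshold $1/3$, and the use of positive parts against an inertial term go back to [1], where positive parts are taken of the increments of $|x_n-p|^2$ in a summability argument. The idea of examining only those steps at which an energy fails to decrease comes from [5]; compare also [7]. Identifying the limit by a comparison of norms is standard for Tikhonov regularization. Our contribution is the energy (1.3) and the resulting reduction of the proof to one estimate.

The parameters will be subject to three conditions:

- **(P1)** $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=+\infty$.
- **(P2)** $\theta_n\in[0,\theta]$ for some $\theta\in[0,\frac13)$.
- **(P3)** $0<w\le\frac{1-k}{2}$.

## 2. A preliminary estimate

For $(x_n)$ given by (1.2), $p=P_S(0)$ and $n\ge1$, put

$$
u_n:=x_n-x_{n-1},\qquad a_n:=\langle u_n,x_n-p\rangle,\qquad s_n:=\tfrac12\big(|u_n|^2+|u_{n+1}|^2\big),
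$$

so that $E_n=|x_n-p|^2+a_n^++\frac12|u_n|^2$. The algorithm can be written as

$$
w(\mathcal T_nv_n-v_n)=x_{n+1}-v_n=u_{n+1}+\alpha_nx_n-\theta_nu_n. \tag{2.1}
$$

**Lemma 2.1.** *Assume* (C0)–(C2) *and* (P1)–(P3). *For every $n\ge1$ there is $\beta_n\in\{\alpha_n,\frac32\alpha_n\}$ such that*

$$
E_n-E_{n+1}\ \ge\ (1-3\theta-3\alpha_n)\,s_n+\beta_n\big(|x_n-p|^2+|x_{n+1}|^2-|p|^2\big).
$$

**Proof.** Let $r_n:=v_n-\mathcal T_nv_n$, so that $x_{n+1}=v_n-wr_n$. By (1.1) and (P3),

$$
\langle x_{n+1}-v_n,\,x_{n+1}-p\rangle=w^2|r_n|^2-w\langle r_n,v_n-p\rangle\le0. \tag{2.2}
$$

Substituting (2.1) and using $\langle u_n,u_{n+1}\rangle\le s_n$, we get

$$
a_{n+1}+\alpha_n\langle x_n,x_{n+1}-p\rangle\le\theta_n\big(a_n+\langle u_n,u_{n+1}\rangle\big)\le\theta\,(a_n^++s_n). \tag{2.3}
$$

Now $|x_n-p|^2=|x_{n+1}-p|^2-2a_{n+1}+|u_{n+1}|^2$, and $2a_{n+1}+a_{n+1}^+=m_na_{n+1}$ for some $m_n\in\{2,3\}$. These two identities, followed by (2.3) and $m_n\theta\le3\theta<1$, give

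$$
E_n-E_{n+1}=a_n^++s_n-m_na_{n+1}\ \ge\ (1-3\theta)s_n+m_n\alpha_n\langle x_n,x_{n+1}-p\rangle .
$$

Finally,

$$
2\langle x_n,x_{n+1}-p\rangle=|x_n-p|^2+|x_{n+1}|^2-|p|^2-|u_{n+1}|^2 .
$$

The lemma follows with $\beta_n:=m_n\alpha_n/2$, because $\beta_n|u_{n+1}|^2\le3\alpha_ns_n$. □

## 3. The strong convergence result

The next theorem contains [5, Theorem 3.4].

**Theorem 3.1.** *Assume* (C0)–(C3) *and* (P1)–(P3). *For any $x_0,x_1\in\mathcal H$, the sequence $(x_n)$ defined by* (1.2) *converges strongly to $p=P_S(0)$.*

**Proof.** Fix $\varepsilon>0$ and let

$$
J:=\{n\ge1:\ E_n-E_{n+1}<\varepsilon\alpha_n\}.
$$

This set is infinite. Otherwise, since $E_n\ge0$, summation would give $\varepsilon\sum_{n\ge n_0}\alpha_n\le E_{n_0}$ for some $n_0$, contrary to (P1).

For $n\in J$, Lemma 2.1 and $\alpha_n\le\beta_n$ give

$$
(1-3\theta-3\alpha_n)\,s_n+\beta_n\big(|x_n-p|^2+|x_{n+1}|^2\big)<\beta_n\big(|p|^2+\varepsilon\big). \tag{3.1}
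$$

The coefficient of $s_n$ tends to $1-3\theta>0$, and $\beta_n\to0$. Hence $s_n\to0$ along $J$, that is, $u_n\to0$ and $u_{n+1}\to0$ along $J$. For large $n\in J$, both terms on the left of (3.1) are nonnegative, so $\beta_n>0$ and

$$
|x_n-p|^2+|x_{n+1}|^2<|p|^2+\varepsilon. \tag{3.2}
$$

In particular, $x_n$ and $x_{n+1}$ are bounded along $J$. By (2.1), both $x_{n+1}-v_n$ and $v_n-\mathcal T_nv_n$ then tend to $0$ along $J$.

Choose a subsequence of $J$ along which $|x_{n+1}|$ tends to $\liminf_{n\in J}|x_{n+1}|$ and $x_{n+1}$ converges weakly to some $z$. Along it, $v_n$ also converges weakly to $z$, so $z\in S$ by (C3). Since $p$ has least norm in $S$,

$$
\liminf_{n\in J}|x_{n+1}|\ge|z|\ge|p|.
$$

Along $J$ we also have $E_{n+1}-|x_n-p|^2\to0$, because $u_{n+1}\to0$ and $x_n$ is bounded there. Thus (3.2) yields

$$
\limsup_{n\in J}E_{n+1}=\limsup_{n\in J}|x_n-p|^2\le\varepsilon .
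$$

Pick $N\in J$ such that $E_{n+1}\le2\varepsilon$ for all $n\in J$ with $n\ge N$. For $n\notin J$ we have $E_{n+1}\le E_n$. By induction starting at $n=N$,

$$
|x_{n+1}-p|^2\le E_{n+1}\le2\varepsilon\qquad\text{for all }n\ge N.
$$

As $\varepsilon>0$ is arbitrary, $x_n\to p$ strongly. □

## 4. Application to families of mappings

Theorem 3.1 yields the applications in [5, Theorems 4.2 and 4.3] under the weaker conditions (P1)–(P3). We treat finite and infinite families together, checking the hypotheses essentially as in [5]. Call $T$ *demi-closed* if $T\xi=\xi$ whenever $\xi_j\to\xi$ weakly and $\xi_j-T\xi_j\to0$ strongly.

**Theorem 4.1.** *Let $k\in[0,1)$, and let $(T_i)_{i\in I}$ be a finite or countable family of demi-closed $k$-demicontractive mappings with $S:=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. For each $n$, let $(w_{i,n})_{i\in I}$ be nonnegative weights with finite support and sum $1$. Suppose that $\liminf_n w_{i,n}>0$ for every $i$. Under* (P1)–(P3), *the iteration* (1.2) *with $\mathcal T_n:=\sum_iw_{i,n}T_i$ converges strongly to $P_S(0)$.*

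**Proof.** A point $q$ is fixed by $T_i$ if and only if the inequality in (1.1), with $T=T_i$, holds for every $x$; for sufficiency, take $x=q$. Each of these inequalities defines a closed convex set of points $q$ (compare [3]). This gives (C0), and (C2) is clear.

If $q$ is fixed by every $T_i$ with $w_{i,n}>0$, then (1.1) and the convexity of $|\cdot|^2$ give, for all $x$,

$$
\langle x-\mathcal T_nx,\,x-q\rangle\ge\frac{1-k}{2}\sum_iw_{i,n}|x-T_ix|^2\ge\frac{1-k}{2}|x-\mathcal T_nx|^2. \tag{4.1}
$$

Taking $q\in S$ and $x\in\mathrm{Fix}(\mathcal T_n)$, we see that each fixed point of $\mathcal T_n$ is fixed by every $T_i$ with $w_{i,n}>0$. So (4.1) holds for all $q\in\mathrm{Fix}(\mathcal T_n)$, which proves (C1).

Let $(n_j)$, $(\xi_j)$ and $\xi$ be as in the premise of (C3), and apply (4.1) with $n=n_j$, $x=\xi_j$ and a fixed $q\in S$. The left-hand side tends to $0$, as $(\xi_j)$ is bounded. The condition on the weights then gives $\xi_j-T_i\xi_j\to0$ for every $i$, and $\xi\in S$ by demi-closedness. Hence (C3) holds and Theorem 3.1 applies. □

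**Remark 4.1.** The endpoint $w=(1-k)/2$ covers the unrelaxed proximal method. Let $A$ be maximal monotone with $S:=A^{-1}(0)\ne\emptyset$, let $\inf_n\lambda_n>0$, and put $R_n:=(\mathrm{Id}+\lambda_nA)^{-1}$. The mappings $\mathcal T_n:=2R_n-\mathrm{Id}$ are nonexpansive with fixed point set $S$, so (C0)–(C2) hold with $k=0$. Condition (C3) follows from $(\xi-R_n\xi)/\lambda_n\in A(R_n\xi)$ and the sequential weak–strong closedness of the graph of $A$. With $w=\frac12$, the iteration becomes $x_{n+1}=R_nv_n$. Under (P1) and (P2), it therefore converges strongly to the zero of $A$ of least norm.

**Remark 4.2.** Fix $b\in\mathcal H$ and add $\alpha_nb$ to $v_n$ in (1.2). Under the hypotheses of Theorem 3.1, the iterates then converge strongly to $P_S(b)$, as anticipated in [5, Remark 4.3]. To see this, apply the theorem to the sequence $(x_n-b)$, the set $S-b$ and the mappings $x\mapsto\mathcal T_n(x+b)-b$.
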